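# How Many Random Elemental Fits Enclose an Approximate LTS Estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Adaptive-LTS algorithm of Mount et al. approximates the least trimmed squares (LTS) estimator by searching the bounding box of the slopes of some random elemental fits. Its guarantee is conditional on this box containing a good solution. We determine how many fits this takes. Consider $n$ points in general position in $\mathbb{R}^d$, of which $h=qn\ge 2d$ are to be fitted, and allow a fraction $\varepsilon$ of these $h$ to be discarded. For fixed $d$, with no assumption on numerical condition, $O(q^{-d}\varepsilon^{-2(d-1)})$ fits suffice for the box to contain, with constant probability, a solution whose trimmed mean squared residual is at most the original optimum. If the box is expanded by the factor $1+\sqrt\varepsilon$, then $O(q^{-d}\varepsilon^{-(d-1)})$ fits suffice. Both bounds are optimal when $\varepsilon\le 1/40$ and $\varepsilon^2h\ge d+2$. We also obtain the dependence on a permitted residual error, and a guarantee that does not depend on the loss function.

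**Keywords:** Robust estimation, least trimmed squares estimator, elemental fits, random sampling, regression depth

## 1 Introduction

Let $P$ consist of $n$ points $(\boldsymbol x_i,y_i)\in\mathbb{R}^{d-1}\times\mathbb{R}$, where $d\ge2$. A hyperplane $\boldsymbol\beta=(\boldsymbol b,a)$ has *slope* $\boldsymbol b$, *intercept* $a$, and *residuals* $r_i(\boldsymbol\beta)=y_i-\boldsymbol b\cdot\boldsymbol x_i-a$. We assume throughout that $P$ is in *general position*, meaning that any $d$ of the $\boldsymbol x_i$ are affinely independent. Each $d$-element subset of $P$ then lies on a unique hyperplane, its *elemental fit*.

Given a trimming parameter $h\le n$, let $M_{\boldsymbol\beta}(h)$ be the mean of the $h$ smallest squared residuals of $\boldsymbol\beta$, and let $M(h)=\min_{\boldsymbol\beta}M_{\boldsymbol\beta}(h)$. A minimizer is Rousseeuw's *LTS estimator* [14], and its $h$ closest points are the *inliers*. It can be computed in $O(n^{d+1})$ time [11] or by mixed-integer methods [9]. In practice one usually runs the Fast-LTS heuristic [17], which starts from random elemental fits.

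Mount et al. [11, 12] relax the problem using a residual error $\varepsilon_r\ge0$ and a quantile error $\varepsilon_q$. Let $k=\lfloor n\varepsilon_q\rfloor<h$. A *hybrid approximation* is a hyperplane satisfying

$$M_{\boldsymbol\beta}(h-k)\;\le\;(1+\varepsilon_r)\,M(h).$$

We call a slope *valid* if it belongs to a hybrid approximation.

Their Adaptive-LTS algorithm [12] is a branch-and-bound search over slopes. Its *initial cell* is the smallest axis-parallel box containing the slopes of $K$ random elemental fits, optionally expanded about its center. Its lower bounds say nothing about slopes outside this box. How large must $K$ be for the box to contain a valid slope, whatever the input?

Earlier analyses of random elemental fits ask whether some *individual* fit is good. Rousseeuw and Leroy [16] count the samples needed to avoid all outliers. Hawkins and Olive [5] show that a fixed number of samples gives an inconsistent estimator, and Mount, Netanyahu and Zuck [13] analyze particular planar distributions. The closest result is Theorem 1 of [12]. It shows that one of $O((n/h)^d)$ fits is likely to be within a factor of optimal that depends on the numerical condition of the inliers.

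A box can contain a good fit even when every sample is bad. Jacobi [7] showed that the least squares fit is an average of *all* elemental fits, weighted by squared determinants (see also [8]). Dereziński and Warmuth [4] showed that the average of a few fits drawn with these weights is nearly optimal. For LTS, however, the weights depend on the unknown inliers. We know of no earlier nontrivial bound for uniform samples that holds for all inputs in general position.

Let $C_K$ denote the bounding box of the slopes of $K$ independent, uniformly random elemental fits. Let $\lambda C_K$ be its expansion by a factor $\lambda\ge 1$ about its center. Put

$$q=\frac hn,\qquad \varepsilon=\frac kh,\qquad s=\min(\varepsilon,\ \varepsilon_r+\varepsilon^2).$$

We give three results.

1. In Section 2 we show, for $h\ge2d$ and $k\ge1$, that $2^{O(d)}q^{-d}s^{-(d-1)}$ samples put a valid slope in $C_K$ with constant probability. For $(1+\sqrt\varepsilon)C_K$, the parameter $s$ can be replaced by $\varepsilon$.
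2. In Section 3 we show that both bounds are optimal up to a factor $2^{O(d)}$, provided that $\varepsilon\le1/40$ and $sh\ge d+2$. Thus, when $\varepsilon_r=0$, a slight expansion of the cell halves the exponent of $1/\varepsilon$, and no larger fixed expansion reduces it further.
3. In Section 4 we give a guarantee for all estimators simultaneously. It rests on a strengthening of the centerpoint theorem for regression depth.

## 2 Enclosing a Valid Slope

The following theorem is our main result. Its bounds depend on the ratios $q$ and $\varepsilon$, but not otherwise on the number of points, and not on their coordinates.

**Theorem 1** *There is an absolute constant $A$ with the following property. Let $P$ be in general position, $2d\le h\le n$, $1\le k<h$, and $0<\delta\le1/2$.*

*(a) If $K\ge A^dq^{-d}s^{-(d-1)}\ln(1/\delta)$, then with probability at least $1-\delta$ the convex hull of the sampled slopes, and hence $C_K$, contains a valid slope.*

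*(b) If $K\ge A^dq^{-d}\varepsilon^{-(d-1)}\ln(1/\delta)$, then with probability at least $1-\delta$ the cell $(1+\sqrt\varepsilon)C_K$ contains a slope that is valid with $\varepsilon_r=0$.*

The idea is to reduce the weights of a few inliers until Jacobi's weights are bounded by a multiple of the uniform ones. The reweighting occurs only in the analysis.

Let $\boldsymbol\beta^*$ be an LTS estimator, with slope $\boldsymbol b^*$, inliers $H$, and residuals $z$. If $M(h)=0$, every elemental fit from $H$ equals $\boldsymbol\beta^*$. Such a fit is drawn with probability at least $(q/2)^d$, and the theorem follows. Otherwise we scale $y$ so that $M(h)=1$.

Let $\mu$ be the uniform probability measure on $H$, and write $|\nu|$ for the total mass of a measure $\nu$. If $\nu\le\mu$ and $|\nu|\ge1-\varepsilon$, then no atom of $\nu/|\nu|$ exceeds $1/(h-k)$. Hence, for every $\boldsymbol\beta$,

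$$M_{\boldsymbol\beta}(h-k)\;\le\;\frac1{|\nu|}\int r(\boldsymbol\beta)^2\,d\nu. \tag{1}$$

We use a theorem of Cohen et al. [3, Theorem 2]. The *leverage* of a row $\boldsymbol v$ of a matrix $X$ is $\boldsymbol v(X^{\mathsf T}X)^{+}\boldsymbol v^{\mathsf T}$. Given a matrix with $d$ columns and numbers $u_i>0$, the theorem says that its rows can be multiplied by factors in $[0,1]$ so that each row $i$ has leverage at most $u_i$, and the $u_i$ of the altered rows sum to at most $d$.

**Lemma 1** *Let $0<\tau\le1/4$ and $L=d/\tau$. There are weights $w:H\to[0,1]$ and a number $Z\ge0$ such that $\nu=w\mu$ satisfies:*

*(i) $|\nu|\ge1-2\tau$;*

*(ii) $w_if(\boldsymbol x_i)^2\le L\int f^2d\nu$ for every affine function $f$ and every $i\in H$;*

*(iii) $|z|\le Z$ on the support of $\nu$, and $\int z^2d\nu\le1-\tau Z^2$.*

**Proof**: Remove mass $\tau$ from the points with the largest $|z|$, splitting one atom if necessary. Let $\mu_1$ be what remains, and let $Z$ be the least $|z|$ from which mass was removed. Every $\nu\le\mu_1$ satisfies (iii).

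Apply the cited theorem to the rows $\sqrt{\mu_1(i)}\,(\boldsymbol x_i,1)$ for $i$ in the support of $\mu_1$, with $u_i=L\mu_1(i)$. Let $\nu(i)$ be $\mu_1(i)$ times the square of the factor of row $i$. The further loss of mass is at most $d/L=\tau$, which gives (i). Since $h\ge2d$, the support of $\nu$ has at least $d$ points, so the new matrix has full rank. The leverage bound and the Cauchy–Schwarz inequality give $\nu(i)f(\boldsymbol x_i)^2\le L\mu(i)\int f^2d\nu$, which is (ii). □

Fix such a $\nu$, and let $f^*$ be the orthogonal projection of $z$ onto the affine functions in $L^2(\nu)$. The weighted least squares fit is $\boldsymbol\beta^*+f^*$. Denote its slope by $\boldsymbol b^\circ$ and its residuals by $z^\circ=z-f^*$. Define $R\ge0$ by $\int(z^\circ)^2d\nu=1-R^2$. By (iii),

$$\int(f^*)^2d\nu+\tau Z^2\;\le\;R^2.$$

We have $R>0$, since $R=0$ would force $Z=0$, and hence $z^\circ=0$ on the support of $\nu$. By (ii) and $L\tau\ge1$,

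$$\sqrt{w_i}\,|z_i^\circ|\;\le\;Z+\sqrt L\,\Big(\int(f^*)^2d\nu\Big)^{1/2}\;\le\;\sqrt{2L}\,R. \tag{2}$$

Give the space of slopes the Euclidean norm defined by $\|\boldsymbol b\|^2=\min_a\int(\boldsymbol b\cdot\boldsymbol x+a)^2d\nu$. Then

$$\min_a\int r(\boldsymbol b,a)^2d\nu\;=\;1-R^2+\|\boldsymbol b-\boldsymbol b^\circ\|^2,\qquad \|\boldsymbol b^*-\boldsymbol b^\circ\|\le R. \tag{3}$$

The theorem rests on two further lemmas. The first says that the elemental slopes cannot almost all lie far to one side of $\boldsymbol b^\circ$, and that they are widely spread when $R$ is small.

**Lemma 2** *Let $\alpha=9^{-d}q^d\tau^{d-1}$. Let $\psi$ be a linear functional of norm $1$ on the space of slopes, let $\boldsymbol b$ be the slope of a random elemental fit of $P$, and put $Y=\psi(\boldsymbol b-\boldsymbol b^\circ)$. Then*

*(i) $\Pr[Y\le R/\sqrt2]\ge\alpha/3$;*

*(ii) if $R\le1/2$, then $\Pr[|Y|\ge1/2]\ge\alpha$.*

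The second accounts for the term $\varepsilon^2$ in the definition of $s$.

**Lemma 3** *Let $0<\theta<1$. From any finitely supported distribution on $\mathbb{R}$ one can remove mass at most $\theta$ so that, after renormalization, the variance is at most $1-\theta^2/16$ times its former value.*

**Proof of Theorem 1**: We use a result of Hayakawa, Lyons and Oberhauser [6, Theorem 14]. Suppose that a random vector $X$ in an $m$-dimensional Euclidean space satisfies $\Pr[\psi(X)\le\rho]\ge p$ for all linear functionals $\psi$ of norm $1$, where $\rho\ge0$. Then the convex hull of $\lceil3m/p\rceil$ independent copies of $X$ comes within distance $\rho$ of the origin with probability at least $1/2$.

Take $K\ge\lceil9d/\alpha\rceil\lceil\log_2(2/\delta)\rceil$, and apply this result and Lemma 2(i) to disjoint blocks of samples. With probability at least $1-\delta/2$, the convex hull of the samples contains a slope $\widehat{\boldsymbol b}$ with $\|\widehat{\boldsymbol b}-\boldsymbol b^\circ\|\le R/\sqrt2$. By (3),

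$$\min_a\int r(\widehat{\boldsymbol b},a)^2d\nu\;\le\;1-R^2/2. \tag{4}$$

For the values of $\tau$ chosen below, this requirement on $K$ follows from the one in the theorem if $A$ is large enough.

(a) Let $\tau=s/128$. By (4), the variance of $y-\widehat{\boldsymbol b}\cdot\boldsymbol x$ under $\nu/|\nu|$ is at most $1/(1-s/64)$. Lemma 3 with $\theta=\varepsilon/2$ gives a measure $\nu'\le\nu$ of mass at least $(1-\varepsilon/2)(1-2\tau)\ge1-\varepsilon$. The variance under $\nu'/|\nu'|$ is at most

$$\frac{1-\varepsilon^2/64}{1-s/64}\;\le\;1+\varepsilon_r,$$

because $s\le\varepsilon_r+\varepsilon^2$ and $s\le1$. By (1), $\widehat{\boldsymbol b}$ is valid.

(b) Let $\tau=\varepsilon/1024$. If $R^2\ge4\tau$, the right side of (4) is at most $|\nu|$, so $\widehat{\boldsymbol b}$ is valid with $\varepsilon_r=0$ by (1).

Otherwise $R<\sqrt\varepsilon/16$, and we show that the expanded cell contains $\boldsymbol b^*$ itself. Let $\psi$ be a coordinate function, scaled to have norm $1$, and let $I$ be the interval $\psi(C_K)$. It contains $\psi(\widehat{\boldsymbol b})$, which is within $1/16$ of $\psi(\boldsymbol b^\circ)$. By Lemma 2(ii), except with probability $e^{-\alpha K}$, it also contains a value at distance at least $1/2$ from $\psi(\boldsymbol b^\circ)$. Then $I$ has length at least $1/4$, and the expansion moves each of its endpoints outward by at least $\sqrt\varepsilon/8$.

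By (3), $\|\boldsymbol b^*-\widehat{\boldsymbol b}\|\le2R<\sqrt\varepsilon/8$, so the expanded interval contains $\psi(\boldsymbol b^*)$. Summed over the coordinates, the additional probability of failure is at most $de^{-\alpha K}\le\delta/2$. Finally, $\boldsymbol b^*$ is valid because $M_{\boldsymbol\beta^*}(h-k)\le M(h)$. □

It remains to prove the two lemmas.

**Proof of Lemma 2**: Taking slopes is an isometry from the affine functions of $\nu$-mean zero onto the space of slopes. We can therefore choose an orthonormal basis $f_0,\dots,f_{d-1}$ of the affine functions in $L^2(\nu)$ such that $f_0=|\nu|^{-1/2}$, $\psi(\nabla f_1)=1$, and $\psi(\nabla f_j)=0$ for $j\ne1$.

For a tuple $E\in H^d$, let $D$ be the determinant with rows $(f_0(\boldsymbol x_i),\dots,f_{d-1}(\boldsymbol x_i))$, $i\in E$. Let $N$ be the same determinant with the column $f_1$ replaced by $z^\circ$. If $E$ repeats a point, then $D=N=0$. Otherwise $D\neq0$, and the elemental fit of $E$ is the weighted least squares fit plus the affine interpolant of $z^\circ$ on $E$. Cramer's rule then gives $Y=N/D$. As in [4, 7], the Cauchy–Binet formula and orthogonality yield

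$$\int D^2d\nu^d=d!,\qquad\int DN\,d\nu^d=0,\qquad\int N^2d\nu^d=d!\,(1-R^2). \tag{5}$$

Next we bound the integrands. In both determinants, multiply row $i$ by $\sqrt{w_i}$ and the constant column by $\sqrt{L|\nu|}$. In $N$, also divide the column $z^\circ$ by $\sqrt2R$. Applying Lemma 1(ii) to $f=\sum_{j\ge1}f_j(\boldsymbol x_i)f_j$ shows that $w_i\sum_{j\ge1}f_j(\boldsymbol x_i)^2\le L$. Together with (2), this shows that every row now has squared length at most $3L$. Writing $w_E=\prod_{i\in E}w_i$, Hadamard's inequality gives

$$w_ED^2\le Q,\qquad w_EN^2\le2R^2Q,\qquad\text{where } Q=2\cdot3^dL^{d-1}. \tag{6}$$

The scaling of the constant column is what makes the exponent $d-1$ rather than $d$.

For (i), put $\rho=R/\sqrt2$. By (5),

$$\rho\,d!\;=\;\int w_E\,D(\rho D-N)\,d\mu^d.$$

The integrand can be positive only for tuples of distinct points with $Y<\rho$. By (6), it never exceeds $(\rho+\sqrt2R)Q=3\rho Q$. These tuples therefore have $\mu^d$-measure at least $d!/(3Q)$.

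For (ii), we have $\int N^2d\nu^d\ge\frac34d!$. Tuples with $|Y|<1/2$ satisfy $N^2\le D^2/4$, so they contribute at most $\frac14d!$. Since $w_EN^2\le Q/2$, the tuples of distinct points with $|Y|\ge1/2$ have $\mu^d$-measure at least $d!/Q$.

The orderings of a $d$-element subset of $H$ have total measure $d!/h^d$, and the subset is drawn with probability at least $d!/n^d$. Passing from measure to probability thus loses at most a factor $q^d$. Finally, $d!\ge(d/e)^d$ gives $d!/Q\ge9^{-d}\tau^{d-1}$. □

**Proof of Lemma 3**: We may assume that the variable $X$ has mean $0$ and variance $1$. Let $J$ be an event with $\mathrm E[X^2-1;J]\ge0$, and multiply the mass on $J$ by $1-\theta$. Computing the new first and second moments shows that the new variance is at most

$$1-\theta\,\mathrm E[X^2-1;J]-\theta^2\,\mathrm E[X;J]^2.$$

If $\mathrm E|X|\le1/2$, take $J=\{|X|>1\}$. Then $\mathrm E[X^2-1;J]=\mathrm E(1-X^2)_+\ge1-\mathrm E|X|\ge1/2$. Otherwise take $J$ to be $\{X>0\}$ or its complement, whichever satisfies $\mathrm E[X^2-1;J]\ge0$. Then $|\mathrm E[X;J]|=\frac12\mathrm E|X|>1/4$. □

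**Application to Adaptive-LTS.** The algorithm computes its lower bounds at the trimming parameter it is given, so the quantile error must be divided between the sampling and the search. Suppose that $k\ge2$, and let $k_1=\lfloor k/2\rfloor$. Choose $K$ by Theorem 1(b) with $k_1$ in place of $k$. Run the algorithm on the cell $2C_K$ with trimming parameter $h-k_1$, residual error $\varepsilon_r$, and $k-k_1$ further discarded points.

If all cells are killed, the killing rule of [12] ensures that the output satisfies

$$M_{\widehat{\boldsymbol\beta}}(h-k)\le(1+\varepsilon_r)M_{\boldsymbol\beta}(h-k_1)$$

for every $\boldsymbol\beta$ with slope in $2C_K$. With probability at least $1-\delta$, one such $\boldsymbol\beta$ has $M_{\boldsymbol\beta}(h-k_1)\le M(h)$. Hence the probability that the algorithm kills all cells and returns anything other than a hybrid approximation is at most $\delta$.

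## 3 Lower Bounds

We now show that, for small $\varepsilon$ and large $h$, Theorem 1 has the correct dependence on $q$, $\varepsilon$, $\varepsilon_r$ and $\delta$.

**Theorem 2** *Let $d\ge2$, $h\le n$, $0<\varepsilon=k/h\le1/40$, $\varepsilon_r\ge0$, and $0<\delta\le1/2$.*

*(a) If $sh\ge d+2$, there is an $n$-point set in general position for which, whenever $K<20^{-d}q^{-d}s^{-(d-1)}\ln(1/\delta)$, the cell $C_K$ contains no valid slope with probability greater than $\delta$.*

*(b) If $k\ge d+2$, then for every $\lambda\ge1$ there is an $n$-point set in general position for which, whenever $K<20^{-d}q^{-d}\varepsilon^{-(d-1)}\ln(1/\delta)$, the cell $\lambda C_K$ contains no valid slope with probability greater than $\delta$.*

As in the FLAT+SPHERE example of [12], most inliers will be nearly degenerate, and a few distant ones will determine the fit. We construct the examples in the plane and lift them by the following lemma.

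**Lemma 4** *Let $(t_i,y_i)$, $1\le i\le n$, be planar points with distinct $t_i$, and let $B,\eta>0$. There are vectors $\boldsymbol v_i\in\mathbb{R}^{d-2}$ such that the points with $\boldsymbol x_i=(t_i,\boldsymbol v_i)$ are in general position and the following hold.*

*(i) The first slope coefficient $b_1$ of each elemental fit is within $\eta$ of the slope of the line through its two planar points of lowest index.*

*(ii) If the hyperplane $y=a+b_1t+\boldsymbol\gamma\cdot\boldsymbol v$ has absolute residuals at most $B$ on a set $S$ of at least $d$ points, then $|\boldsymbol\gamma\cdot\boldsymbol v_i|\le\eta$ for all but at most $d-2$ indices $i\in S$.*

**Proof**: Assume $d\ge3$, and let $\theta>0$ be small. Choose $\boldsymbol v_n,\dots,\boldsymbol v_1$ in this order, with any $d-2$ of them linearly independent. Make each $\boldsymbol v_i$ so short that, for every set $T$ of $d-2$ larger indices, $\boldsymbol v_i=\sum_{l\in T}c_l\boldsymbol v_l$ with $\sum|c_l|\le\theta$.

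Given $S$, let $T$ consist of its $d-2$ largest indices. For each of its two smallest indices $i$, eliminating $\boldsymbol\gamma$ gives

$$\Big(1-\sum c_l\Big)a+\Big(t_i-\sum c_lt_l\Big)b_1\;=\;y_i-r_i-\sum c_l(y_l-r_l).$$

As $\theta\to0$, this pair of equations tends uniformly to the nonsingular system $a+t_ib_1=y_i-r_i$. Taking $|S|=d$ and zero residuals proves general position and (i).

In the setting of (ii), the system bounds $a$ and $b_1$ in terms of $B$ and the planar points alone. The numbers $\boldsymbol\gamma\cdot\boldsymbol v_l$, $l\in T$, are then bounded in the same way. Hence $\boldsymbol\gamma\cdot\boldsymbol v_i=O(\theta)$ for all $i\in S\setminus T$. □

**Proof of Theorem 2**: Both examples consist, in order of increasing index, of $n-h$ *outliers*, $h-j$ *bulk points*, and $j\le h/4$ *anchors*. Suppose that the bulk points and parameters $B,\sigma>0$ and $0<\eta\le1/2$ have been chosen. We complete the construction as follows, keeping all abscissas distinct.

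- Place the anchors on the line $y=0$, more than $2(B+1)/\sigma$ apart. A line of slope at least $\sigma$ passes within vertical distance $B+1$ of at most one of them.
- Place the $i$th outlier at $(Ui,\ Ui+(2B+3)i^2)$. No line passes within vertical distance $B+1$ of three outliers. Take $U$ so large that every line joining an outlier to another point has slope within $\eta$ of $1$.
- Lift the points by Lemma 4, with accuracy $\min(\eta,\sigma)$.

By Lemma 4(ii), the resulting set has the following property.

> $(*)$ If a hyperplane with $b_1\ge\sigma$ has absolute residuals at most $B$ on $h-k$ points, then at least $h-k-d-1$ of these are bulk points with $|\boldsymbol\gamma\cdot\boldsymbol v_i|\le\eta$.

Call a $d$-element subset *rare* if it has no outlier and at least $d-1$ anchors. In any other subset, the two points of lowest index either include an outlier or are both bulk points. A random subset is rare with probability

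$$p\;\le\;\binom j{d-1}(h-d+1)\Big/\binom nd\;\le\;d\,q^d(j/h)^{d-1}\;\le\;\frac12.$$

No sample is rare with probability at least $e^{-2pK}$. We will have $j\le10sh$ in (a) and $j\le2\varepsilon h$ in (b), so this probability exceeds $\delta$ under the stated bounds on $K$. It therefore suffices to show that the cell contains no valid slope when no sample is rare.

(b) Let $j=k+d+2$, $B=1$, $\sigma=1/2$, and $\eta=1/(8\lambda)$. Place the bulk points on the line $y=t$, so close to the origin that the hyperplane $y=0$ witnesses $(1+\varepsilon_r)M(h)\le1/h$.

If no sample is rare, all samples have $|b_1-1|\le2\eta$, so $b_1\ge1-4\lambda\eta=1/2$ throughout $\lambda C_K$. There are only $h-k-d-2$ bulk points. By $(*)$, any hyperplane with $b_1\ge1/2$ has an absolute residual exceeding $1$ among its $h-k$ smallest. Hence $M_{\boldsymbol\beta}(h-k)>1/h$, and its slope is not valid.

(a) If $s=\varepsilon$, apply (b). Otherwise $s=\varepsilon_r+\varepsilon^2<\varepsilon$, and in particular $k\ge d+2$. Choose an integer $j\in[9sh,10sh]$ with $h-j$ even. Let $\eta=s/10$, $B=\sqrt{2h}$, and $\Lambda=1+(2B+6)/\eta$. The $i$th bulk point is

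$$(\Lambda^i,\ \pm1+\eta i/h),$$

with the minus sign for the first half of the bulk and the plus sign for the second half. All lines through two bulk points have positive slope. Let $2\sigma$ be the minimum of these slopes and $1/2$. If no sample is rare, then $b_1\ge\sigma$ throughout $C_K$.

The hyperplane $y=0$ shows that $M(h)\le(1-9s)(1+\eta)^2$. A hybrid approximation therefore satisfies

$$M_{\boldsymbol\beta}(h-k)\;\le\;1+\varepsilon_r-9s+3\eta, \tag{7}$$

and its $h-k$ smallest absolute residuals are at most $B$.

Suppose that it has $b_1\ge\sigma$. On the bulk points supplied by $(*)$ we have $|a+b_1t|\le B+3$. Comparing the two rightmost of them shows that $|b_1t|\le(2B+6)/(\Lambda-1)=\eta$ on all but the rightmost. We are left with $m\ge h-k-d-2$ points whose residuals are within $3\eta$ of $\pm1-a$.

The numbers of plus and minus signs among these points differ by at most $h-j-m\le2k$. So $\sum(\pm1-a)^2\ge m-4k^2/m$ for every $a$. By the triangle inequality in $\ell_2$,

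$$M_{\boldsymbol\beta}(h-k)\;\ge\;\frac{m-4k^2/m}{h-k}-6\eta\;\ge\;1-2s-5\varepsilon^2-6\eta,$$

where we used $d+2\le sh$ and $\varepsilon\le1/40$. This exceeds the bound (7) by $7s-5\varepsilon^2-\varepsilon_r-9\eta\ge s$, a contradiction. □

The construction in (b) also works when $k=0$ and $h\ge4(d+2)$. Without quantile error, then, $\Omega(q^{-d}h^{d-1})$ samples are needed for fixed $d$, whatever the residual error and the expansion factor.

## 4 A Guarantee for All Estimators

Theorem 1 concerns one loss function and one trimming parameter. The next result compares residuals point by point, and so requires neither to be fixed. We say that $\boldsymbol\beta$ *dominates* $\boldsymbol\beta_0$ *with $k$ exceptions* if $r_i(\boldsymbol\beta)$ lies in the closed interval between $0$ and $r_i(\boldsymbol\beta_0)$ for all but at most $k$ indices $i$.

**Theorem 3** *Let $P$ be in general position, let $\ell$ be an integer with $d\le\ell\le\lceil n/(d+1)\rceil$, and let $0<\delta<1$. If*

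$$K\;\ge\;\ln(2d/\delta)\binom nd\Big/\binom\ell d,$$

*then with probability at least $1-\delta$ the following holds for all hyperplanes $\boldsymbol\beta_0$ simultaneously. The bounding box in $\mathbb{R}^d$ of the $K$ sampled fits contains a hyperplane that dominates $\boldsymbol\beta_0$ with $d(\ell-1)$ exceptions.*

Let $k=d(\ell-1)$. The $i$th smallest absolute residual of the dominating hyperplane is at most the $(i+k)$th smallest of $\boldsymbol\beta_0$. One box therefore serves for LTS, least median of squares, and trimmed absolute residuals, at every trimming parameter.

For fixed $d$ and large $\ell$, the number of samples is about $(dn/k)^d\ln(2d/\delta)$. The exponent $d$ cannot be lowered. Indeed, if $k\ge d+2$, $h=40k\le n$ and $\varepsilon_r=1$, any hyperplane that dominates the LTS estimator with $k$ exceptions has a valid slope, and Theorem 2(b) requires $\Omega((n/k)^d)$ samples.

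The proof uses the *regression depth* of Rousseeuw and Hubert [15]. Write $\bar{\boldsymbol x}_i=(\boldsymbol x_i,1)$, and consider the arrangement of the hyperplanes $r_i=0$ in the space of coefficient vectors. The ray from $\boldsymbol\beta$ in direction $\boldsymbol u\ne0$ *meets* the $i$th hyperplane, possibly at infinity, if $r_i(\boldsymbol\beta)(\bar{\boldsymbol x}_i\cdot\boldsymbol u)\ge0$. The depth of $\boldsymbol\beta$ is the least number of hyperplanes met by such a ray.

Amenta et al. [1] used Brouwer's theorem to show that a point of depth at least $\lceil n/(d+1)\rceil$ exists; other proofs appear in [10, 18]. We use the same tool to show that a deep point can be chosen to dominate any prescribed fit.

**Lemma 5** *For $\ell$ as in Theorem 3, every $\boldsymbol\beta_0$ is dominated with $d(\ell-1)$ exceptions by some $\boldsymbol\beta$ of depth at least $\ell$.*

**Proof**: Let $F$ be the set of all $\boldsymbol\beta$ that dominate $\boldsymbol\beta_0$ with $d(\ell-1)$ exceptions. It contains $\boldsymbol\beta_0$. It is a finite union of intersections of $n-d(\ell-1)\ge\ell\ge d$ closed slabs, so it is compact by general position.

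Call $\boldsymbol u$ an *escape direction* at $\boldsymbol\beta$ if $r_i(\boldsymbol\beta)(\bar{\boldsymbol x}_i\cdot\boldsymbol u)<0$ for all but at most $\ell-1$ indices. This condition is open in $\boldsymbol\beta$, so the set $\Omega$ of points of depth less than $\ell$ is open. Suppose that $F\subseteq\Omega$. A partition of unity gives a continuous vector field $\boldsymbol u(\boldsymbol\beta)$ on $\Omega$ whose value at each point is a convex combination of escape directions at that point.

By Carathéodory's theorem, $d+1$ directions suffice in this combination. Since $(d+1)(\ell-1)<n$, some index satisfies the strict inequality for all of them, and so $\boldsymbol u(\boldsymbol\beta)\neq0$. By the conical form of the same theorem, $\boldsymbol u(\boldsymbol\beta)$ is a positive combination of at most $d$ escape directions. Thus $r_i(\boldsymbol\beta)(\bar{\boldsymbol x}_i\cdot\boldsymbol u(\boldsymbol\beta))<0$ for all but at most $d(\ell-1)$ indices. For these indices, moving from $\boldsymbol\beta$ in direction $\boldsymbol u(\boldsymbol\beta)$ preserves the sign of $r_i$ and increases its magnitude. Consequently,

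$$\boldsymbol\beta\in\Omega,\quad t\ge0,\quad\boldsymbol\beta_0=\boldsymbol\beta+t\,\boldsymbol u(\boldsymbol\beta)\qquad\Longrightarrow\qquad\boldsymbol\beta\in F. \tag{8}$$

Let $\chi:\mathbb{R}^d\to[0,1]$ be continuous, equal to $1$ on $F$, and supported in a compact subset of $\Omega$. Choose $\rho>\max_{\boldsymbol\beta\in F}|\boldsymbol\beta-\boldsymbol\beta_0|$. The map

$$\boldsymbol\beta\;\mapsto\;\boldsymbol\beta_0-\rho\,\chi(\boldsymbol\beta)\,\frac{\boldsymbol u(\boldsymbol\beta)}{|\boldsymbol u(\boldsymbol\beta)|},$$

defined to be $\boldsymbol\beta_0$ outside $\Omega$, sends the closed ball of radius $\rho$ about $\boldsymbol\beta_0$ continuously into itself. Let $\boldsymbol\beta$ be a fixed point. It lies in $\Omega$, since otherwise it would equal $\boldsymbol\beta_0\in\Omega$. By (8) it lies in $F$. Then $\chi(\boldsymbol\beta)=1$ and $|\boldsymbol\beta-\boldsymbol\beta_0|=\rho$, contradicting the choice of $\rho$. □

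Next we show that a deep point is surrounded by elemental fits, which are the vertices of the arrangement. The count is in the spirit of Clarkson's bound on local minima in arrangements [2].

**Lemma 6** *If $\boldsymbol\beta$ has depth at least $\ell$, then for every linear functional $\psi$, at least $\binom\ell d$ of the $d$-element subsets have an elemental fit $\boldsymbol\beta'$ with $\psi(\boldsymbol\beta')\ge\psi(\boldsymbol\beta)$.*

**Proof**: We use induction on $d$, for all arrangements in which any $d$ normals are linearly independent. We may assume $\ell\ge d$. Take a ray from $\boldsymbol\beta$ that is parallel to no hyperplane and along which $\psi$ does not decrease. It meets at least $\ell$ hyperplanes, which settles the case $d=1$.

For $d\ge2$, number the hyperplanes in the order in which they are met, breaking ties arbitrarily. For $j\le\ell$, let $\boldsymbol\beta_j$ be the point where the ray meets the $j$th. Within that hyperplane, consider the arrangement cut out by all hyperplanes other than the first $j$. For each of these, the residual at $\boldsymbol\beta_j$ is zero or has the same sign as at $\boldsymbol\beta$. So if it is met by a ray from $\boldsymbol\beta$, it is also met by the parallel ray from $\boldsymbol\beta_j$. Hence $\boldsymbol\beta_j$ has depth at least $\ell-j$ in the smaller arrangement.

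Induction supplies $\binom{\ell-j}{d-1}$ subsets whose first hyperplane is the $j$th and whose vertex has $\psi$-value at least $\psi(\boldsymbol\beta_j)\ge\psi(\boldsymbol\beta)$. Summing over $j$ gives $\binom\ell d$. □

**Proof of Theorem 3**: Let $\psi$ be one of the $2d$ signed coordinate functions, and rank the $d$-element subsets by the $\psi$-values of their fits. Except with probability $\delta/(2d)$, the sample includes one of the top $\binom\ell d$. By Lemma 6, its $\psi$-value is at least that of every point of depth at least $\ell$. So with probability at least $1-\delta$ the box contains all such points, and Lemma 5 completes the proof. □

## 5 Concluding Remarks

Once a quantile error is allowed, a box around uniformly sampled elemental fits can be trusted without any assumption on the condition of the data. The optional expansion of the initial cell in [12] turns out to matter: for $\varepsilon_r=0$ it lowers the worst-case exponent of $1/\varepsilon$ from $2d-2$ to $d-1$.

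Our results concern the number of samples, and we have not bounded the number of stages in the subsequent search. The constant $A$ given by the proof is large, so Theorem 1 does not justify a particular default such as the 512 samples used in [12]. Finding the best constant, even in the plane, remains open.
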